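# SHARP PENALTY PARAMETERS FOR THE CARDINALITY CONSTRAINED MEAN-VARIANCE MODEL WITH ONE EXTRA ASSET PER SIDE CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract**

The long-only cardinality constrained mean-variance (CCMV) model with $m$ linear side constraints is studied through its difference-of-convex-functions (DC) penalty $c(\|x\|_1-\|x\|_{(K)})$. For a fixed covariance matrix, a single return constraint can make the least exact penalty parameter arbitrarily large. We show that this difficulty disappears when one extra asset is allowed per side constraint. Suppose that all upper bounds on the weights are at least $1/K$, and let $c\ge 2\varrho^2/K$. Here $\varrho$ is the radius of the asset set in the covariance metric, which is at most the largest volatility. Then every feasible point of the penalized problem can be rounded, in $O(n^4)$ arithmetic operations for $n$ assets, to a feasible portfolio of at most $K+m$ assets whose objective value does not exceed the penalized value. Without upper bounds, such a portfolio exists already for $c\ge D^2/(2K)$, where $D$ is the diameter of the asset set. Neither parameter depends on the number or the data of the side constraints. Both constants are best possible for every $K$ and $m$. With only $m-1$ extra assets, no parameter depending only on $K$, $m$ and the objective is sufficient.

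*Mathematics subject classification:* 90C26, 90C20, 52A40, 91G10.

*Key words:* Sparse portfolio selection, Cardinality constraint, Exact penalty, Largest-$K$ norm, Rounding, Jung's inequality.

## 1. Introduction

In the mean-variance model of Markowitz [1], a limit on the number of holdings is a standard way to control trading and monitoring costs. We write the resulting CCMV model as

$$
\min\Big\{F(x)=\tfrac12x^\top Qx+f^\top x:\ x\in\Omega,\ \|x\|_0\le K\Big\},\tag{1.1}
$$

where

$$
\Omega=\{x\in\mathbb R^n:\ e^\top x=1,\ Bx\ge r,\ 0\le x\le b\}.
$$

Here $Q$ is a positive semidefinite covariance matrix, $e$ is the all-ones vector and $1\le K<n$. The $m\ge0$ rows of $B$ describe side constraints, such as a return target or sector exposures.

Problem (1.1) has been treated by integer programming [2, 3], by heuristics [4] and by penalization. Let $\|x\|_{(K)}$ be the sum of the $K$ largest absolute entries of $x$. The penalized problem is

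$$
\min_{x\in\Omega}\ F_c(x)=F(x)+c\,p(x),\qquad p(x)=\|x\|_1-\|x\|_{(K)}.\tag{1.2}
$$

Gotoh, Takeda and Tono [5] proved that this penalty is exact on the simplex. Thresholds for other models, and for stationary points, were given in [6–8]. They rest on bounds for the gradient of the objective or on its Lipschitz constant.

Ding, Song and Yu [9] added a return constraint and upper bounds $b_i\ge1/K$. Their model is (1.1) with $m=1$ and $f=0$. Following [10], they derived exactness from an error bound. They noted that the added constraints complicate the analysis and that the error bound constant is impractical to compute, so their method raises $c$ gradually.

This obstacle is intrinsic. We show in Section 5 that the least exact parameter can tend to infinity when only the return target varies. We therefore ask whether side constraints can be paid for in assets:

> *How many extra assets must be allowed before (1.2) becomes exact with a parameter that ignores the side constraints, and how small can that parameter be?*

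Let $v_k$ be the optimal value of (1.1) with cardinality bound $k$, with $v_k=+\infty$ if there is no feasible point. We always have $\min_\Omega F_c\le v_K$. We call (1.2) *exact up to $\ell$ assets* if also $v_{K+\ell}\le\min_\Omega F_c$.

Write $Q=A^\top A$, let $a_1,\dots,a_n$ be the columns of $A$, and set

$$
\varrho=\min_o\max_i\|a_i-o\|,\qquad D^2=\max_{i,l}\|a_i-a_l\|^2=\max_{i,l}(Q_{ii}+Q_{ll}-2Q_{il}).
$$

Then $\varrho^2\le\max_iQ_{ii}$ and $D\le2\varrho$, and Jung's theorem [11] gives $\varrho^2\le D^2/2$. Our answer has three parts.

1. If $b_i\ge1/K$ for all $i$, then every $x\in\Omega$ satisfies
$$
v_{K+m}\le F(x)+\frac{2\varrho^2}{K}\,p(x).\tag{1.3}
$$
A deterministic algorithm finds a portfolio that meets this bound (Theorem 3.1).

2. If there are no upper bounds, that is, $b=e$, then every $x\in\Omega$ satisfies
$$
v_{K+m}\le F(x)+\frac{D^2}{4K}\big(1-\|x\|_{(K)}^2\big)\le F(x)+\frac{D^2}{2K}\,p(x)\tag{1.4}
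$$
(Theorem 4.1).

3. For every $K$ and $m$, the coefficients of $p(x)$ in (1.3) and (1.4) are optimal. The first inequality of (1.4) is sharp at every value of $p(x)$ in $(0,1)$. For $m\ge1$, no parameter depending only on $F$, $K$ and $m$ gives exactness up to $m-1$ assets (Theorem 5.2).

For the model of [9], the choice $c=2\max_iQ_{ii}/K$ is thus exact up to one asset at every attainable return target. For the simplex model of [5], the sharp threshold for ordinary global exactness in terms of $D$ is $D^2/(2K)$. To our knowledge, neither the decay in $K$ nor the independence of the side constraints was known for this penalty.

The closest techniques come from sparse convex approximation. Maurey's argument [12] gives a squared error of order $1/K$; see [13] for a version in terms of the diameter and [14] for a recent sharp form. Linear constraints can be preserved by the cube method [15] and by Bansal's rounding [16]. The constant in [16] is independent of $m$ provided that the undecided coordinates outnumber the constraints by a fixed factor. Wang and Li [17] obtained a sharp covariance bound for unbiased sparsification with protected linear statistics. Askari, d'Aspremont and El Ghaoui [18] bounded sparse programs using extra nonzeros, whose number depends on the rank of the data.

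Our auxiliary Lemma 4.2 is of the same kind as the bounds in [12–14, 17], and we claim no novelty for it. A penalty inequality needs more, since its error must vanish linearly with $p(x)$. Without upper bounds, applying such estimates to all but the largest weights gives the right order with a larger constant. The new ingredients here are a rounding procedure that respects bounds as tight as $1/K$ with only $m$ extra assets, and a two-block inequality of Jung type (Proposition 4.1) that gives the exact constant in (1.4).

Section 2 describes the moves that preserve the constraints. Section 3 presents the rounding algorithm and proves (1.3). Section 4 proves (1.4). Section 5 derives exactness and proves sharpness, and Section 6 concludes. One proof is deferred to the Appendix.

For a vector $z$ and an index set $\mathcal A$, we write $z(\mathcal A)=\sum_{i\in\mathcal A}z_i$, and $z_{\mathcal A}$ denotes the subvector. The Euclidean, nuclear and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$. Once $x\in\Omega$ is fixed, $\mathcal I$ indexes $K$ largest entries of $x$ and $\mathcal T$ is its complement, so that $p(x)=x(\mathcal T)$.

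## 2. Moves That Preserve the Side Constraints

We work under the assumption used in [9].

**Assumption 2.1.** *The set $\Omega$ is nonempty, and $b_i\ge1/K$ for every $i$.*

For an index set $\mathcal J$, let

$$
W_{\mathcal J}=\{u\in\mathbb R^n:\ \operatorname{supp}u\subset\mathcal J,\ e^\top u=0,\ Bu=0\}.
$$

Then $\dim W_{\mathcal J}\ge|\mathcal J|-m-1$, and every nonzero $u\in W_{\mathcal J}$ has a negative entry.

**Proposition 2.1.** *Suppose that $j=\dim W_{\mathcal J}\ge1$ and that $A$ is injective on $W_{\mathcal J}$. Let $\Pi$ be the orthogonal projection onto $E=AW_{\mathcal J}$. For $i\in\mathcal J$, define $g_i\in E$ by*

$$
u_i=\langle g_i,Au\rangle\quad\text{for all }u\in W_{\mathcal J},
$$

*and set $h_i=\|g_i\|$.*

*(1) We have*

$$
\sum_{i\in\mathcal J}g_i=0,\qquad\sum_{i\in\mathcal J}(\Pi a_i)g_i^\top=I_E,\qquad \varrho\,h(\mathcal J)\ge j.\tag{2.1}
$$

*(2) Given numbers $d_i>0$ for $i\in\mathcal J$, let $\delta=\min\{d_i/h_i:h_i>0\}$. There is $u\in W_{\mathcal J}$ such that $\|Au\|=\delta$, $|u_i|\le d_i$ for all $i\in\mathcal J$, and $u_l=-d_l$ for some $l\in\mathcal J$.*

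*Proof.* For $u\in W_{\mathcal J}$ we have $\sum_i\langle g_i,Au\rangle=e^\top u=0$ and $\sum_i(\Pi a_i)\langle g_i,Au\rangle=Au$. These are the two identities. Taking the trace gives

$$
j=\sum_{i\in\mathcal J}\langle a_i-o,g_i\rangle\quad\text{for every point }o.\tag{2.2}
$$

Choosing for $o$ the center in the definition of $\varrho$ completes (1).

For (2), let $l$ attain the minimum and define $u$ by $Au=-\delta g_l/h_l$. Then $u_l=-d_l$ and $|u_i|\le\delta h_i\le d_i$. □

If the columns of $N$ form a basis of $W_{\mathcal J}$ and $C=N(N^\top QN)^{-1}N^\top$, then $h_i^2=C_{ii}$, and $u$ is the $l$-th column of $C$ multiplied by $-d_l/C_{ll}$. So the move can be computed from $Q$ by linear algebra.

## 3. A Rounding Algorithm for the Model with Upper Bounds

### 3.1. The algorithm framework

Let $x\in\Omega$ with $\|x\|_0>K+m$. The function $\tau\mapsto\sum_i\min(x_i/\tau,1)$ is continuous. It exceeds $K$ for small $\tau>0$ and is at most $K$ at $\tau=1/K$. Hence there is $\tau\in(0,1/K]$ with

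$$
\sum_i\min(x_i,\tau)=K\tau.\tag{3.1}
$$

This is the threshold used in optimal resampling [19, 20], and it can be found by sorting. At most $K$ entries of $x$ reach $\tau$, so $x_i<\tau$ on $\mathcal T$.

For an integer $j\ge0$ and $\theta\in[0,\tau]$, define

$$
\Psi_j(z,\theta)=F(z)+2\varrho^2(\tau-\theta)\,z(\mathcal T)+\tfrac12\,j\varrho^2\theta^2.\tag{3.2}
$$

The second term is a penalty on the weight outside $\mathcal I$. The third term reserves $\varrho^2\theta^2/2$ for each remaining degree of freedom. The algorithm raises $\theta$, which lowers the penalty, until one such reserve pays for sending a coordinate to $0$ or $\tau$.

**Algorithm 3.1.** Rounding with a decreasing penalty

**Step 0.** Given $x\in\Omega$, return $x$ if $\|x\|_0\le K+m$. Otherwise compute $\tau$ from (3.1), and set $z=x$ and $\theta=0$.

**Step 1.** If $\|z\|_0\le K+m$, return $z$. Otherwise set $\mathcal J=\{i:0<z_i<\tau\}$ and $j=\dim W_{\mathcal J}$. During Steps 2–4, halt the motion and go back to Step 1 as soon as a coordinate in $\mathcal J$ reaches $0$ or $\tau$.

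**Step 2.** If $Qu=0$ for some nonzero $u\in W_{\mathcal J}$, move $z$ along whichever of $\pm u$ does not increase $\Psi_j(\cdot,\theta)$.

**Step 3.** Otherwise let $\hat z(\theta)$ be the minimizer of $\Psi_j(\cdot,\theta)$ on $z+W_{\mathcal J}$, which is affine in $\theta$. Move $z$ along the segment to $\hat z(\theta)$.

**Step 4.** While $\theta<\min(\tau,\,2z(\mathcal T)/j)$, increase $\theta$ continuously and keep $z=\hat z(\theta)$.

**Step 5.** Take $u$ and $l$ from Proposition 2.1(2) with $d_i=\min(z_i,\tau-z_i)$. Replace $z$ by whichever of $z\pm u$ has its $l$-th coordinate in $\{0,\tau\}$. Go to Step 1.

### 3.2. The penalty inequality

**Theorem 3.1.** *Let Assumption 2.1 hold and let $x\in\Omega$. Algorithm 3.1 uses $O(n^4)$ arithmetic operations and returns $z\in\Omega$ with*

$$
Bz=Bx,\qquad\|z\|_0\le K+m,\qquad F(z)\le F(x)+\frac{2\varrho^2}{K}\,p(x).
$$

*Proof.* We may suppose that $\|x\|_0>K+m$, so that $m<n$. Every move lies in $W_{\mathcal J}$ and keeps the coordinates in $\mathcal J$ within $[0,\tau]$. Thus $e^\top z=1$, $Bz=Bx$ and $0\le z_i\le\max(x_i,\tau)\le b_i$ at all times. For the same reason, $z$ satisfies (3.1) and $z_i\le\tau$ on $\mathcal T$.

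Suppose that Step 1 does not return, and let $s=K-|\{i:z_i\ge\tau\}|$. By (3.1), $z(\mathcal J)=s\tau$, so $s\ge0$. Since $\|z\|_0\ge K+m+1$, we have $|\mathcal J|\ge s+m+1$. In particular $\mathcal J$ is nonempty, and hence $j\ge s\ge1$. Equation (3.1) also gives

$$
\sum_{i\in\mathcal I}\big(\tau-\min(z_i,\tau)\big)=z(\mathcal T).
$$

Consequently the numbers $d_i=\min(z_i,\tau-z_i)$ satisfy, throughout the pass,

$$
d(\mathcal J)\le z(\mathcal J)\le j\tau\qquad\text{and}\qquad d(\mathcal J)\le2z(\mathcal T).\tag{3.3}
$$

We claim that $\Psi_j(z,\theta)$ does not increase between consecutive visits to Step 1, where $j$ is always computed from the current $z$.

Steps 2 and 3 do not increase it, because $\Psi_j(\cdot,\theta)$ is affine along the direction of Step 2 and convex along the segment of Step 3. In Step 4,

$$
\frac{d}{d\theta}\Psi_j(\hat z(\theta),\theta)=\varrho^2\big(j\theta-2z(\mathcal T)\big)\le0.
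$$

When $\mathcal J$ shrinks, $j$ cannot grow, so $\Psi_j$ cannot grow either.

When Step 5 is reached, we have $z=\hat z(\theta)$ and $\theta\ge\min(\tau,2z(\mathcal T)/j)$. By (2.1) and (3.3),

$$
\|Au\|\le\frac{d(\mathcal J)}{h(\mathcal J)}\le\frac{\varrho\,d(\mathcal J)}{j}\le\varrho\theta.
$$

The move therefore raises $\Psi_j$ by $\frac12\|Au\|^2\le\frac12\varrho^2\theta^2$. The index $l$ leaves $\mathcal J$ and $u_l\ne0$, so $j$ falls by at least one. This lowers (3.2) by at least $\frac12\varrho^2\theta^2$, which proves the claim.

Each pass removes an index from $\mathcal J$, so there are at most $n$ passes. Each pass consists of $O(n^3)$ operations of linear algebra and ratio tests. At termination,

$$
F(z)\le\Psi_j(z,\theta)\le F(x)+2\varrho^2\tau\,p(x),
$$

and $\tau\le1/K$. □

**Remark 3.1.** Any upper bound on $\varrho^2$, such as $\max_iQ_{ii}$, may replace it in both the algorithm and the theorem. Since $Bz=Bx$, an equality or a two-sided constraint counts as one row. No stationarity is required of $x$, so the algorithm can follow any solver for (1.2) that returns a point of $\Omega$.

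## 4. The Sharp Penalty for the Model without Upper Bounds

In this section $b=e$. Fix $x\in\Omega$ and let

$$
\mathcal P=\{z\ge0:\ e^\top z=1,\ Bz=Bx\}\subset\Omega.
$$

Every vertex of $\mathcal P$ has at most $m+1$ nonzero entries. Until Theorem 4.1 we suppose that $D>0$ and rescale $F$ so that $D^2=2$. We write

$$
q=2F,\qquad w_k=\min\{q(z):z\in\mathcal P,\ \|z\|_0\le k+m\}\quad(k\ge1),\qquad p=p(x).
$$

Our aim is the inequality

$$
w_K\le q(x)+\frac{1-(1-p)^2}{K}.\tag{4.1}
$$

### 4.1. A two-block inequality of Jung type

In this subsection $a_i$ and $g_i$ are arbitrary finite families in a Euclidean space, with $\|a_i-a_l\|^2\le2$ for all $i,l$. Put $h_i=\|g_i\|$. For an index set $\mathcal A$ with $h(\mathcal A)>0$, define

$$
\bar a_{\mathcal A}=\frac{\sum_{\mathcal A}h_ia_i}{h(\mathcal A)},\qquad
\sigma_{\mathcal A}^2=\frac{\sum_{\mathcal A}h_i\|a_i-\bar a_{\mathcal A}\|^2}{h(\mathcal A)},
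$$

$$
M_{\mathcal A}=\sum_{\mathcal A}(a_i-\bar a_{\mathcal A})g_i^\top,\qquad
\Gamma_{\mathcal A}=h(\mathcal A)^2-\Big\|\sum_{\mathcal A}g_i\Big\|^2.
$$

**Lemma 4.1.** *We have $\|M_{\mathcal A}\|_*\le\sigma_{\mathcal A}\sqrt{\Gamma_{\mathcal A}}$ and $\|M_{\mathcal A}\|_*^2+\|M_{\mathcal A}\|_F^2\le\Gamma_{\mathcal A}$.*

*Proof.* See Appendix A.1. □

For a simplex, statement (1) below follows from Jung's theorem and Euler's inequality between the inradius and the circumradius. Statement (2) is the refinement that we need. Both are equalities for a regular simplex with squared edge length $2$, when $|\mathcal J_2|=t$.

**Proposition 4.1.** *Suppose that the space has dimension $j\ge1$, that $\sum_{\mathcal J}g_i=0$, and that $\sum_{\mathcal J}a_ig_i^\top=I$.*

*(1) We have $h(\mathcal J)^2\ge j(j+1)$.*

*(2) Let $\mathcal J=\mathcal J_1\cup\mathcal J_2$ be a partition, and let $t\ge2$ be an integer with $|\mathcal J_1|\le j+1-t$. Then*

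$$
h(\mathcal J_2)\,h(\mathcal J)\ge tj.
$$

*Proof.* Statement (1) is Lemma 4.1 with $M_{\mathcal J}=I$.

For (2), let $\alpha=h(\mathcal J_1)$ and $\eta=h(\mathcal J_2)$. If $\alpha=0$, the assertion follows from (1), because $t\le j+1$. Suppose that $\alpha>0$, and use subscripts $1$ and $2$ for the two blocks. We have

$$
\operatorname{rank}M_1\le|\mathcal J_1|-1\le j-t.
$$

In particular $\eta>0$, since otherwise $M_1=I$.

Put $\bar g=\sum_{\mathcal J_2}g_i=-\sum_{\mathcal J_1}g_i$, $\beta=\|\bar g\|$ and $H=\|\bar a_2-\bar a_1\|$. Then

$$
I=M_1+M_2+(\bar a_2-\bar a_1)\bar g^\top.
$$

Let $X$, $Y$ and $Z=H\beta$ be the nuclear norms of the three terms. By the rank bound, the sum of the last two terms acts as the identity on a subspace of dimension $t$. Likewise $M_2$ acts as the identity on a subspace of dimension $t-1$. Hence

$$
X+Y+Z\ge j,\qquad Y+Z\ge t,\qquad Y\ge t-1,\qquad\|M_2\|_F^2\ge t-1.\tag{4.2}
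$$

Since $t\ge2$, we have $(Y-1)(Y-t+1)\ge0$. The second inequality of Lemma 4.1 now gives

$$
\eta^2-\beta^2=\Gamma_2\ge Y^2+t-1\ge tY.\tag{4.3}
$$

Next, average $\|a_i-a_l\|^2\le2$ over $i\in\mathcal J_1$ and $l\in\mathcal J_2$ with weights $h_ih_l/(\alpha\eta)$. This shows that $y=(\sigma_1,\sigma_2,H)\in\mathbb R^3$ satisfies $\|y\|^2\le2$. The vectors

$$
y_1=(\sqrt{\Gamma_1},0,\beta),\qquad y_2=(0,\sqrt{\Gamma_2},\beta)
$$

have norms $\alpha$ and $\eta$ and inner product $\beta^2$. By the first inequality of Lemma 4.1, $X+Z\le\langle y,y_1\rangle$ and $Y+Z\le\langle y,y_2\rangle$.

The matrix $2yy^\top-\|y\|^2I$ has operator norm $\|y\|^2$. This yields Buzano's inequality [21],

$$
2\langle y,y_1\rangle\langle y,y_2\rangle\le\|y\|^2\big(\|y_1\|\|y_2\|+\langle y_1,y_2\rangle\big).
$$

Therefore

$$
\alpha\eta+\beta^2\ge(X+Z)(Y+Z)\ge t(X+Z).\tag{4.4}
$$

Adding (4.3) and (4.4) and using (4.2), we obtain $\eta(\alpha+\eta)\ge tj$. □

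### 4.2. The cost of removing assets

We return to the columns $a_i$ of $A$. Orthogonal projection does not increase distances, so Proposition 4.1 applies to the vectors $\Pi a_i$ and $g_i$ of Proposition 2.1. For $z\in\mathcal P$, put $V(z)=\sum_iz_i\|a_i-Az\|^2$.

**Lemma 4.2.** *Let $z\in\mathcal P$.*

*(1) Let $1\le k\le k'$ be integers, and let $\mathcal A$ be an index set with $\|z_{\mathcal A}\|_0\le k'+m$. There is $z'\in\mathcal P$, equal to $z$ outside $\mathcal A$, such that*

$$
\|z'_{\mathcal A}\|_0\le k+m,\qquad q(z')\le q(z)+z(\mathcal A)^2\Big(\frac1k-\frac1{k'}\Big).
$$

*(2) If $\|z\|_0\le K+m+1$, then $w_K\le q(z)+V(z)/K^2$.*

*Proof.* For (1), the bound telescopes, so it suffices to treat $k'=k+1$. Let $\mathcal J=\mathcal A\cap\operatorname{supp}z$. Among the minimizers of $q$ on $\mathcal P\cap(z+W_{\mathcal J})$, choose $z^0$ with the fewest nonzero entries. If $\|z^0_{\mathcal A}\|_0\le k+m$, take $z'=z^0$.

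Otherwise $|\mathcal J|=k+m+1$ and $z^0$ is positive on $\mathcal J$. Then $j=\dim W_{\mathcal J}\ge k$, and

$$
q(z^0+u)=q(z^0)+\|Au\|^2\qquad(u\in W_{\mathcal J}).\tag{4.5}
$$

The map $A$ is injective on $W_{\mathcal J}$, since moving along a null direction would produce a sparser minimizer. Apply Proposition 2.1(2) with $d_i=z_i^0$. The point $z'=z^0+u\in\mathcal P$ loses a nonzero entry, and $q(z')=q(z^0)+\delta^2$. By Proposition 4.1(1),

$$
\delta^2\le\frac{z(\mathcal A)^2}{h(\mathcal J)^2}\le\frac{z(\mathcal A)^2}{k(k+1)}.
$$

For (2), run the same construction with $k=K$ and $\mathcal A=\{1,\dots,n\}$. Only its second case needs an argument. Let $y=A(z-z^0)$. By (4.5),

$$
w_K\le q(z)+\delta^2-\|y\|^2.
$$

Put $G=\sum_{\mathcal J}h_i^2/z_i$. Square the inequalities $\delta h_i\le z_i^0=z_i-\langle g_i,y\rangle$, divide by $z_i$ and sum. Since $\sum g_i=0$, this gives $\delta^2G\le1+\|y\|^2G$. By (2.2) with $o=Az$ and the Cauchy–Schwarz inequality, $j^2\le V(z)G$. Hence $\delta^2-\|y\|^2\le1/G\le V(z)/K^2$. □

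### 4.3. Small violation of the cardinality constraint

**Proposition 4.2.** *Inequality (4.1) holds if $p\le1/(K+1)$.*

*Proof.* Let $y$ be the probability vector that equals $x/(1-p)$ on $\mathcal I$ and vanishes on $\mathcal T$. Put $o=Ay$ and $s=V(y)$. Then

$$
s=\tfrac12\sum_{i,l}y_iy_l\|a_i-a_l\|^2\le1-\|y\|^2\le1-\frac1K,\tag{4.6}
$$

and, for every $l$,

$$
\|a_l-o\|^2=\sum_iy_i\|a_l-a_i\|^2-s\le2-s.\tag{4.7}
$$

Consider the polytope of vectors $\xi\ge0$ supported on $\mathcal T$ for which $\pi=\xi(\mathcal T)\le1/(K+1)$ and the point $z=(1-\pi)y+\xi$ satisfies $Bz=Bx$. One of its elements gives $z=x$. Set

$$
\zeta=Az-o=\sum_l\xi_l(a_l-o),\qquad\Sigma=\sum_l\xi_l\|a_l-o\|^2.
$$

Then $\|\zeta\|^2\le\pi\Sigma$ and $V(z)=(1-\pi)s+\Sigma-\|\zeta\|^2$. We claim that on this polytope

$$
w_K\le q(z)-\|\zeta\|^2+\frac{\Sigma+\pi s}{K}.\tag{4.8}
$$

The right-hand side is affine in $\xi$, so it suffices to check the vertices. Apart from nonnegativity, the polytope is defined by $m$ equations and one inequality. Each vertex therefore falls under one of two cases.

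*Case 1: $\|\xi\|_0\le m$.* Then $w_K\le q(z)$ and $\|\zeta\|^2\le\Sigma/K$, which gives (4.8).

*Case 2: $\|\xi\|_0\le m+1$ and $\pi=1/(K+1)$.* Then $1-\pi=K\pi$, and

$$
\frac{V(z)}{K^2}+\|\zeta\|^2\le\frac{\pi s}{K}+\frac{\Sigma}{K^2}+\Big(1-\frac1{K^2}\Big)\frac{\Sigma}{K+1}=\frac{\Sigma+\pi s}{K}.
$$

So (4.8) follows from Lemma 4.2(2).

Now take $z=x$. We have

$$
p\Sigma-\|\zeta\|^2=\tfrac12\sum_{i,l\in\mathcal T}x_ix_l\|a_i-a_l\|^2\le p^2,
$$

and $\Sigma\le p(2-s)$ by (4.7). Using (4.8), $p<1/K$ and (4.6), we conclude that

$$
w_K-q(x)\le p^2+\Big(\frac1K-p\Big)\Sigma+\frac{ps}{K}\le\frac{2p}{K}-p^2(1-s)\le\frac{2p-p^2}{K}.\qquad\square
$$

### 4.4. Large violation of the cardinality constraint

**Proposition 4.3.** *Inequality (4.1) holds if $p>1/(K+1)$.*

*Proof.* Let $p_t=t/(K+t)$. Since $p_1<p<1$, there is an integer $t\ge2$ with $p_{t-1}<p\le p_t$. Put

$$
k=K+t-1,\qquad\lambda=\frac1K+\frac1t,\qquad\varphi(\pi)=\frac1{k(k+1)}-\lambda(p_t-\pi)^2.
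$$

Direct computation gives

$$
\lambda(p_t-p_{t-1})=\frac1{tk},\qquad\varphi(p_{t-1})=\frac{p_{t-1}^2}{t(t-1)},\qquad\varphi(p_t)=\frac{p_t}{tk}.\tag{4.9}
$$

In particular $\varphi>0$ on $[p_{t-1},p_t]$. Consider the compact set

$$
\mathcal G=\{z\in\mathcal P:\ \|z_{\mathcal T}\|_0\le t+m,\ \ p_{t-1}\le z(\mathcal T)\le p_t\}.
$$

Lemma 4.2(1), applied to $x$ with $\mathcal A=\mathcal T$, gives $x'\in\mathcal G$ with $x'(\mathcal T)=p$ and $q(x')\le q(x)+p^2/t$. We claim that

$$
w_k\le\min_{z\in\mathcal G}\big[q(z)+\varphi(z(\mathcal T))\big].\tag{4.10}
$$

Let $z$ be a minimizer with the fewest nonzero entries. Note that $\|z\|_0\le k+m+1$. Three cases are immediate.

- If $\|z\|_0\le k+m$, then (4.10) holds because $\varphi>0$.
- If $z(\mathcal T)=p_t$, apply Lemma 4.2(1) to all indices, passing from $k+1$ to $k$. The cost is at most $\varphi(p_t)$.
- If $z(\mathcal T)=p_{t-1}$, apply it to $\mathcal T$, passing from $t$ to $t-1$. By (4.9), the cost is at most $\varphi(p_{t-1})$.

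In the remaining case, $\mathcal J=\operatorname{supp}z$ has $k+m+1$ elements, so $j=\dim W_{\mathcal J}\ge k$. The number $\varepsilon=p_t-z(\mathcal T)$ satisfies $0<\lambda\varepsilon<1/(tk)$ by (4.9). All small moves in $W_{\mathcal J}$ stay in $\mathcal G$. The first- and second-order optimality conditions therefore give

$$
\langle\nabla q(z),u\rangle=-2\lambda\varepsilon\,u(\mathcal T),\qquad\|Au\|^2\ge\lambda\,u(\mathcal T)^2\qquad(u\in W_{\mathcal J}).\tag{4.11}
$$

If $Au=0$, then $u(\mathcal T)=0$ and the objective in (4.10) is constant along $u$. The choice of $z$ forces $u=0$, so Proposition 2.1 applies.

Put $\bar g=\sum_{\mathcal J\cap\mathcal T}g_i$ and $\mu=\lambda\|\bar g\|^2$. Since $u(\mathcal T)=\langle\bar g,Au\rangle$, the second condition in (4.11) gives $\mu\le1$. Define $u^0\in W_{\mathcal J}$ by $Au^0=\lambda\varepsilon\bar g$, and let $z^0=z+u^0$. Then

$$
z^0(\mathcal T)=p_t-(1-\mu)\varepsilon,
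$$

and the first condition in (4.11) gives

$$
q(z^0+u)=q(z)-\lambda\mu\varepsilon^2+\|Au\|^2\qquad(u\in W_{\mathcal J}).\tag{4.12}
$$

Suppose that $z^0$ is not positive on all of $\mathcal J$. Then the segment from $z$ to $z^0$ contains a point of $\mathcal P$ with at most $k+m$ nonzero entries and $q$-value at most $q(z)$. Hence (4.10) holds.

Otherwise apply Proposition 2.1(2) with $d_i=z_i^0$. The point $z^0+u$ lies in $\mathcal P$ and has at most $k+m$ nonzero entries. Summing $\delta h_i\le z_i^0$ gives

$$
\delta\,h(\mathcal J)\le1,\qquad\delta\,h(\mathcal J\cap\mathcal T)\le z^0(\mathcal T).
$$

Since $|\mathcal J\cap\mathcal I|\le K\le j+1-t$, Proposition 4.1(2) yields

$$
\delta^2\le\frac{p_t-(1-\mu)\varepsilon}{tk}\le\frac1{k(k+1)}-\lambda(1-\mu)\varepsilon^2.
$$

By (4.12), $w_k\le q(z)-\lambda\mu\varepsilon^2+\delta^2\le q(z)+\varphi(z(\mathcal T))$. This proves (4.10).

Finally, Lemma 4.2(1) gives $w_K\le w_k+1/K-1/k$. Evaluating (4.10) at $x'$, we find

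$$
w_K\le q(x)+\frac{p^2}{t}+\frac1K-\frac1{K+t}-\lambda(p_t-p)^2.
$$

This is (4.1), by the identity

$$
\frac{(1-p)^2}{K}+\frac{p^2}{t}=\frac1{K+t}+\lambda(p_t-p)^2.\qquad\square
$$

**Theorem 4.1.** *Let $b=e$. For every $x\in\Omega$ there is $z\in\Omega$ with $Bz=Bx$ and $\|z\|_0\le K+m$ such that*

$$
F(z)\le F(x)+\frac{D^2}{4K}\big(1-\|x\|_{(K)}^2\big)\le F(x)+\frac{D^2}{2K}\,p(x).
$$

*Proof.* If $D=0$, then $F$ is affine on $\mathcal P$, and a minimizing vertex has the required properties. If $D>0$, Propositions 4.2 and 4.3 give (4.1), and undoing the scaling gives the first inequality. The second follows from $1-(1-p)^2\le2p$. □

## 5. Exactness and Sharpness

### 5.1. Exactness up to $m$ assets

**Theorem 5.1.** *Let Assumption 2.1 hold and put $c_0=2\varrho^2/K$. If $b=e$, one may instead put $c_0=D^2/(2K)$.*

*(1) For every $c\ge c_0$, we have $v_{K+m}\le\min_\Omega F_c\le v_K$.*

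*(2) For $c>c_0$, every global minimizer $x$ of (1.2) satisfies $(c-c_0)\,p(x)\le v_K-v_{K+m}$.*

*(3) If $v_K=v_{K+m}$, in particular if $m=0$, then (1.1) and (1.2) have the same global minimizers for every $c>c_0$.*

*Proof.* Let $x$ minimize $F_c$ on $\Omega$, where $c\ge c_0$. By Theorem 3.1 or Theorem 4.1,

$$
v_{K+m}+(c-c_0)\,p(x)\le F_c(x)\le v_K.
$$

This gives (1) and (2). Under the hypotheses of (3), it gives $p(x)=0$ and $\min_\Omega F_c=v_K$, so the two sets of minimizers coincide. □

### 5.2. Optimality of the constants and of the number of extra assets

**Theorem 5.2.** *Fix integers $K\ge1$ and $m\ge0$. Each of the following instances can be chosen with $f=0$.*

*(1) For every $c\in[0,2/K)$, there is an instance with $b=e/K$ and $\varrho=1$ in which $\min_\Omega F_c<v_{K+m}$.*

*(2) For every $s\in(0,1)$ and $\gamma>0$, there are an instance with $b=e$ and $D^2=2$, and a point $x\in\Omega$ with $p(x)=s$, such that*

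$$
v_{K+m}>F(x)+\frac{1-(1-s)^2}{2K}-\gamma.
$$

*Consequently the parameter $D^2/(2K)$ cannot be lowered.*

*(3) If $m\ge1$, there are fixed matrices $Q$ and $B$, with $b=e$, such that for every $c\ge0$ some right-hand side $r$ gives $\min_\Omega F_c<v_{K+m-1}<\infty$.*

*Proof.* In all instances, the side constraints require each of the last $m$ assets to have weight at least $\kappa$, where $\kappa>0$ is small. For a portfolio $z$, let $\omega$ be the total weight of these assets.

For (1), let $n=K+1+m$. Take

$$
a_1=(1,1),\qquad a_2=(-1,1),\qquad a_3=\dots=a_{K+1}=(0,0),
$$

and give each of the last $m$ assets the vector $(0,2)$. All these points lie on the unit circle about $(0,1)$, and $\|a_1-a_2\|=2$. Thus $\varrho=1$.

A feasible $z$ with at most $K+m$ nonzero entries omits one of the first $K+1$ assets. If it omits asset $2$, then $z_1+\omega\ge1/K$, and

$$
2F(z)=z_1^2+(z_1+2\omega)^2\ge2(z_1+\omega)^2\ge2/K^2.
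$$

The case of asset $1$ is symmetric. If it omits one of the assets $3,\dots,K+1$, then $z_1+z_2+\omega\ge2/K$, so $2F(z)\ge4/K^2$. Hence $v_{K+m}\ge1/K^2$.

Let $x_1=1/K-\xi-m\kappa$, $x_2=\xi$ and $x_3=\dots=x_{K+1}=1/K$, and give weight $\kappa$ to each remaining asset. Then $p(x)\le\xi+m\kappa$, and

$$
\limsup_{\kappa\to0}F_c(x)\le\frac1{K^2}-\xi\Big(\frac2K-c-2\xi\Big).
$$

For small $\xi>0$, the right-hand side is less than $1/K^2$.

For (2) and (3), let $n=K+L+m$ with $L\ge1$. For $i\le K+L$, take $a_i=(e_i,1)$, where $e_i$ is the $i$-th unit vector of $\mathbb R^{K+L}$. Give each of the last $m$ assets the vector $(0,2)$. Then $D^2=2$. A portfolio holding at most $k\ge1$ of the first $K+L$ assets satisfies

$$
2F(z)\ge\frac{(1-\omega)^2}{k}+(1+\omega)^2\ge1+\frac1k.
$$

A portfolio holding none of them has $2F(z)=4$. Therefore

$$
2v_{K+m}\ge1+\frac1K,\qquad2v_{K+m-1}\ge1+\frac1K+\frac1{K^2}.\tag{5.1}
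$$

Let $x$ have $K$ weights $(1-s)/K$, then $L$ weights $(s-m\kappa)/L$, and then $m$ weights $\kappa$. For large $L$ and small $\kappa$, we have $p(x)=s$, and $2F(x)$ is arbitrarily close to $1+(1-s)^2/K$. With (5.1), this gives the inequality in (2). Taking $s$ small and $\gamma=s^2$ shows that no $c<1/K=D^2/(2K)$ is sufficient.

For (3), fix $L=1$ and take $s=m\kappa$. For any fixed $c$, we have $2F_c(x)\to1+1/K$ as $\kappa\to0$. By (5.1), $\min_\Omega F_c<v_{K+m-1}$ for small $\kappa$. The latter value is finite, because equal weights on the last $m$ assets are feasible. □

**Remark 5.1.** For $m=1$, these instances belong to the model of [9]. The last asset has expected return $1$, the others have expected return $0$, and the target is $\kappa$. Statement (3) shows that the exact penalty parameter in [9, Theorem 2.1] has no bound that is uniform in the return target.

## 6. Conclusions

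We determined how many extra assets make the DC penalty for the long-only CCMV model insensitive to linear side constraints. When all upper bounds are at least $1/K$, one extra asset per constraint is sufficient, and in the worst case it is necessary. With this allowance, the optimal penalty parameter in terms of the radius is $2\varrho^2/K$, and the corresponding portfolio can be computed from any feasible point of the penalized problem. Without upper bounds, the optimal parameter in terms of the diameter is $D^2/(2K)$.

Two points remain open. Theorem 4.1 is an existence result, and we have not given an algorithm with its constant. Also, under Assumption 2.1 alone, our results only place the best universal coefficient of $D^2/K$ between $1/2$ and $1$.

## Appendix

### A.1. The proof of Lemma 4.1

*Proof.* Discard the indices with $g_i=0$ and drop the subscript $\mathcal A$. Put $\eta=\sum h_i$, $\bar g=\sum g_i$ and $\beta=\|\bar g\|$, so that $\Gamma=\eta^2-\beta^2$. We have

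$$
M=\sum_ih_i(a_i-\bar a)\Big(\frac{g_i}{h_i}-\frac{\bar g}{\eta}\Big)^{\!\top},\qquad\sum_ih_i\Big\|\frac{g_i}{h_i}-\frac{\bar g}{\eta}\Big\|^2=\frac\Gamma\eta.
$$

The triangle and Cauchy–Schwarz inequalities give $\|M\|_*\le\sigma\sqrt\Gamma$, which is the first inequality.

For the second, suppose first that $\bar g=0$. Then $\Gamma=\eta^2$ and $M=\sum a_ig_i^\top$. In the sum below, both factors of each term are nonnegative, so

$$
0\le\sum_{i,l}\big(h_ih_l-\langle g_i,g_l\rangle\big)\big(2-\|a_i-a_l\|^2\big)=2\eta^2-2\eta^2\sigma^2-2\|M\|_F^2.
$$

Since $\|M\|_*\le\sigma\eta$, the second inequality follows in this case. If $\Gamma=0$, then $M=0$ by the first inequality, and there is nothing to prove.

It remains to treat $0<\beta<\eta$. We reduce this to the first case by a Lorentz transformation of the vectors $(h_i,g_i)$. Let $\nu=\bar g/\beta$ and $s_i=\langle g_i,\nu\rangle$, and define

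$$
\Lambda=I+\Big(\frac\eta{\sqrt\Gamma}-1\Big)\nu\nu^\top,\qquad g_i'=\Lambda\Big(g_i-\frac{h_i}\eta\,\bar g\Big).
$$

Then $\sum g_i'=0$ and $\sum a_i(g_i')^\top=M\Lambda$. Moreover,

$$
\|g_i'\|^2=h_i^2-s_i^2+\frac{(\eta s_i-\beta h_i)^2}{\Gamma}=\frac{(\eta h_i-\beta s_i)^2}{\Gamma}.
$$

Because $\eta h_i\ge\beta s_i$ and $\sum s_i=\beta$, it follows that $\sum\|g_i'\|=\sqrt\Gamma$. The first case, applied to the vectors $g_i'$, gives

$$
\|M\Lambda\|_*^2+\|M\Lambda\|_F^2\le\Gamma.
$$

The operator norm of $\Lambda^{-1}$ is at most $1$. Hence $\|M\|_*\le\|M\Lambda\|_*$ and $\|M\|_F\le\|M\Lambda\|_F$, and the second inequality follows. □
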